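\documentclass[11pt]{article}
\usepackage[top=1.25in,bottom=1.25in,left=1in,right=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\begin{center}
{\bfseries\large A short proof of the oracle property of the posterior median\\ in multivariate Bayesian variable selection}

\vspace{.4cm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\it Abstract:}

Under a spike and slab prior, the posterior median selects variables and estimates their effects in a single step. For multivariate regression with response specific selection, \citet{canida} stated that it is selection consistent and asymptotically normal under an orthogonal design. Their argument computes a marginal posterior, solves for its median and then studies the resulting threshold. We give a proof that needs none of these computations. With the standardized least squares error held fixed, dominated convergence gives the limit of the posterior, and both properties can be read from that limit. The proof also separates two estimators that the original statement treats as one. Their soft thresholding rule, once misprints in its formula are corrected, satisfies the theorem as stated. The exact posterior median is also selection consistent and asymptotically normal, but its limiting covariance is smaller than stated when a predictor affects exactly one of two responses with correlated errors.

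\vspace{9pt}
\noindent{\it Key words and phrases:} Variable selection, Multivariate regression, Posterior median, Oracle property
\end{quotation}

\section{Introduction}
\label{sec:intro}

A variable selection method is expected both to find the relevant predictors and to estimate their effects accurately. The oracle property of \citet{fan} expresses the two demands as selection consistency and asymptotic normality. In Bayesian regression, sparsity is commonly induced by a spike and slab prior \citep{mitchell}, or equivalently by multiplying each coefficient by a binary indicator \citep{kuo}. \citet{abramovich} and \citet{johnstone} showed that the posterior median under such a prior is a thresholding rule, so that it produces exact zeros. \citet{xu} proved its oracle property for grouped predictors under an orthogonal design, and \citet{liquet} and \citet{zhu} carried the thresholding results over to multivariate responses and to hierarchical indicator models.

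In multi-trait genetic fine mapping, a variant may affect some of the traits under study and leave the others unchanged. With this application in view, \citet{canida} proposed a model with indicators for groups, for predictors and for predictor--response pairs. Their main theoretical result, Theorem 3.1, is the oracle property of the posterior median in this model. (Here and below we refer to the arXiv version of their paper.) Its proof follows \citet{xu} and rests on an explicit formula for the median.

In this paper, we prove the oracle property by taking the limit of the posterior first and its median afterwards. On the $\sqrt n$ scale the slab becomes flat, models that omit a signal are removed by the likelihood, and models with a superfluous coefficient are removed by the width of the slab. What remains is a normal distribution on the true model. Its coordinatewise median is its center.

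This order of steps has three advantages: (1) no marginal likelihood, inclusion probability or threshold has to be computed; (2) selection consistency and asymptotic normality follow from the same deterministic limit; (3) dependence among the indicators and among the responses requires no extra work. The last point matters, because the formula of \citet{canida} is in general not the posterior median of their model. We treat both estimators under the original assumptions. For the formula we obtain the stated conclusions. For the exact median we obtain them in every case in which they are true, and we give the correct covariance in all other cases. Section \ref{sec:review} recalls the thresholding argument, Section \ref{sec:main} states the result, Section \ref{sec:related} credits and compares related work, and Section \ref{sec:discussion} discusses the scope. The proofs are in the Supplement.

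\section{Review of posterior median thresholding}
\label{sec:review}

Take one observation $y\mid\beta\sim N(\beta,v/n)$ and the prior $\beta\sim\pi N(0,s^2v)+(1-\pi)\delta_0$ with $0<\pi<1$. Writing $D_n=1/(1+ns^2)$, the posterior is
\begin{equation}
\label{eq:mixture}
\begin{split}
\beta\mid y&\sim l\,N\big((1-D_n)y,\ (1-D_n)v/n\big)+(1-l)\,\delta_0,\\
\frac{l}{1-l}&=\frac{\pi}{1-\pi}\,(1+ns^2)^{-1/2}\exp\Big\{\frac{(1-D_n)ny^2}{2v}\Big\}.
\end{split}
\end{equation}
Its median is the soft thresholding rule
\begin{equation}
\label{eq:soft}
\mathrm{sgn}(y)\left((1-D_n)|y|-\sqrt{\frac{(1-D_n)v}{n}}\ \Phi^{-1}\Big(\frac{1}{2\max(l,1/2)}\Big)\right)_+,
\end{equation}
where $\Phi$ is the standard normal distribution function and $\Phi^{-1}(1)=\infty$. \citet[Theorem 4]{xu} use the group versions of these formulas. They find the limit of $l$ for zero and for nonzero coefficients, compare $|y|$ with the threshold to obtain selection consistency, and then bound the difference between (\ref{eq:soft}) and $y$ to obtain asymptotic normality.

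\citet[equations (3.10)--(3.12)]{canida} apply this scheme to each entry of the least squares estimator. Their equation (3.11) is printed with $(1+ns^2)^{+1/2}$ and without the factor $2$ under the exponential. We regard these as misprints and use (\ref{eq:mixture}). Indeed, their proof requires $l\to0$ for a zero coefficient, whereas the printed power forces $l\to1$ whatever the data.

\section{The oracle property without a thresholding formula}
\label{sec:main}

\subsection{The model}

Let $\mathbf Y$ be an $n\times q$ response matrix and $\mathbf X$ an $n\times p$ design matrix with $\mathbf X^T\mathbf X=n\mathbf I_p$. Index the $j$th predictor of group $g$ by $gj$ and the responses by $k$. The model of \citet{canida} is
\begin{equation}
\label{eq:model}
\begin{split}
\mathbf Y&\sim MN_{n\times q}(\mathbf{XB},\mathbf I_n\otimes\Sigma),\qquad \mathbf B=\mathbf Z\odot\mathbf b,\\
z_{gj,k}&=\alpha_g\gamma_{gj}\omega_{gj,k},\qquad \vec b_{gj}\sim N_q(\vec0,s^2\Sigma).
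\end{split}
\end{equation}
Here $\odot$ is the entrywise product, and the rows $\vec b_{gj}$ of $\mathbf b$ are independent of each other and of $\mathbf Z$. The variables $\alpha_g,\gamma_{gj},\omega_{gj,k}$ are independent Bernoulli indicators given their success probabilities, which are either fixed in $(0,1)$ or have $\mathrm{Beta}(1,1)$ priors. As in the original theorem, $p$, $q$, the true coefficient matrix $\mathbf B^0$ and the known positive definite matrix $\Sigma$ are fixed, and $s^2$ is a deterministic function of $n$.

The least squares estimator $\mathbf X^T\mathbf Y/n$ is sufficient for $\mathbf B$. Stack the rows of each $p\times q$ matrix into a vector of length $d=pq$, and put $V=\mathbf I_p\otimes\Sigma$. Then (\ref{eq:model}) reduces to
\begin{equation}
\label{eq:reduced}
\hat\beta^{LS}\mid\beta\sim N_d(\beta,V/n),\qquad \beta=z\odot b,\qquad b\sim N_d(0,s^2V)\ \text{ independent of }z.
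\end{equation}
Each value of the support $S=\{i:z_i=1\}$ has a prior probability $w_S$ that does not depend on $n$. Moreover $w_S>0$, since any pattern can be produced by the $\omega$'s when all the $\alpha$'s and $\gamma$'s equal one. Nothing else about the indicators will be used.

\subsection{Asymptotic properties of the two median estimators}

With the convention $\mathrm{Med}(U)=\inf\{t:P(U\le t)\ge1/2\}$, define
\begin{equation}
\label{eq:estimators}
\hat\beta_i^{Med}=\mathrm{Med}(\beta_i\mid\mathbf X,\mathbf Y),\qquad
\hat\beta_i^{ST}=\mathrm{Med}(\beta_i\mid\hat\beta_i^{LS}),\qquad i=1,\ldots,d.
\end{equation}
The first estimator is the exact posterior median. The second conditions on one entry of $\hat\beta^{LS}$ only. It is the rule (\ref{eq:soft}) with $y=\hat\beta_i^{LS}$, $v=V_{ii}$ and $\pi=P(z_i=1)$, which is the estimator analyzed by \citet{canida}; section \ref{sup:formula} of the Supplement checks this.

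Let $\cA=\{i:\beta_i^0\ne0\}$ and let $\cC$ be its complement. Sets used as subscripts denote subvectors and submatrices, and terms involving an empty set are dropped.

\begin{thm}[Oracle Property of the Two Median Estimators]
\label{thm:main}
Suppose that $\mathbf X^T\mathbf X=n\mathbf I_p$, that $\sqrt n\,s^2\to\infty$ and that $\log(s^2)/n\to0$. Then:

\smallskip
\noindent(Selection consistency) With probability tending to one, both $\hat\beta^{ST}$ and $\hat\beta^{Med}$ have support $\cA$.

\smallskip
\noindent(Asymptotic normality)
\begin{align}
\sqrt n\,(\hat\beta_{\cA}^{ST}-\beta_{\cA}^0)&\xrightarrow{d}N(0,\ V_{\cA\cA}),\label{eq:limitST}\\
\sqrt n\,(\hat\beta_{\cA}^{Med}-\beta_{\cA}^0)&\xrightarrow{d}N(0,\ V_{\cA\cA}-V_{\cA\cC}V_{\cC\cC}^{-1}V_{\cC\cA}).\label{eq:limitMed}
\end{align}
\end{thm}

Section \ref{sup:proof} of the Supplement proves the theorem directly from (\ref{eq:reduced}) and (\ref{eq:estimators}).

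\medskip
\noindent\textbf{REMARKS:}

\noindent 1. The limit stated by \citet{canida} has covariance $\mathbf I\otimes\Sigma$ restricted to the active entries, that is, $V_{\cA\cA}$. Their statement therefore holds for $\hat\beta^{ST}$ for every $\Sigma$ and $\mathbf B^0$. Since $V_{\cC\cC}^{-1}$ is positive definite, it holds for $\hat\beta^{Med}$ if and only if $V_{\cA\cC}=0$. This means that $\Sigma_{kk'}=0$ whenever some predictor affects response $k$ but not response $k'$. It is the case if $\Sigma$ is diagonal, or if each predictor affects all of the responses or none.

\smallskip
\noindent 2. For the smallest counterexample, take $p=1$, $q=2$, $\mathbf B^0=(1,0)$, unit error variances and error correlation $\rho\ne0$. The exact median of the first coefficient has limiting variance $1-\rho^2$, whereas the stated value is $1$. Once the posterior has learned that the second coefficient is zero, it treats $\hat\beta_2^{LS}$ as pure noise and uses it to cancel part of the noise in $\hat\beta_1^{LS}$. This is the efficiency gain of seemingly unrelated regressions \citep{zellner}. In particular, (\ref{eq:mixture}) cannot in general be the marginal posterior given all the data.

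\smallskip
\noindent 3. Each rate condition has a visible role in the proof. The condition $\sqrt n\,s^2\to\infty$ makes the slab flat on the $\sqrt n$ scale. The condition $\log(s^2)/n\to0$ prevents the slab from being so wide that its density at the truth is exponentially small.

\section{Other related methods}
\label{sec:related}

Earlier work reaches Bayesian oracle properties along two routes. We describe them below, together with the sources of the ideas used here.

\begin{itemize}
\item Explicit thresholding formulas:
\begin{itemize}
\item The closest proofs are those of \citet{xu} and \citet{canida}, outlined in Section \ref{sec:review}. The two rate conditions are due to \citet{xu}. Their route needs a marginal posterior with a single normal component. In (\ref{eq:model}) the marginal posterior can have $2^{q-1}$ of them, one for each pattern of the other indicators in the same row. Our proof omits the calculation of the posterior, of its median and of the threshold, and so is unaffected by the number of components.
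\item That an atom of mass above $1/2$ at zero forces the median to be zero is a basic observation of this literature \citep{abramovich,johnstone,xu}, and we use it too.
\end{itemize}
\item Normal approximation of the posterior:
\begin{itemize}
\item Rescaling by $\sqrt n$ so that the prior becomes flat is the classical idea behind the Bernstein--von Mises theorem, and passing from distributions to quantiles is standard \citep[Chapters 10 and 21]{vaart}. The separate treatment of underfitted and overfitted models is familiar from the theory of the criterion of \citet{schwarz}.
\item Normal limits on the true model are known in much harder settings \citep{castillo,lijiang,ning,lilu}, and \citet{jiangli} relate them to posterior model selection consistency. These results come with their own conditions on the prior, and their proofs must control the posterior away from the truth. We use none of them. In the present problem one integrable function dominates on the whole space, so no truncation or concentration bound is needed.
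\item For a related model with response specific indicators, \citet{yang} obtain the inverse information matrix of the true model as the leading covariance of a variational approximation, and point out the connection with \citet{zellner}. Under an orthogonal design that matrix is the covariance in (\ref{eq:limitMed}).
\end{itemize}
\end{itemize}

The tools are thus classical. Our contribution is the short argument that combines them under exactly the assumptions of \citet{canida}, and the correction of the limit law of the exact median.

\section{Discussion}
\label{sec:discussion}

We have derived the oracle property of the posterior median from one limit of the posterior. The argument is short for two reasons. The standardized least squares error has the same law at every sample size, so it can be held fixed. In addition, a median is insensitive to where a vanishing amount of mass is placed, so the wrong models only have to be shown to carry little mass.

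The correction to the covariance concerns the heterogeneous case for which the model was designed, and it favors the exact median. Consider an orthogonal design with six responses and common error correlation $\rho=0.66$, the error correlation used in the simulations of \citet{canida}. For a predictor that affects a single response, the ratio of the variance in (\ref{eq:limitMed}) to that in (\ref{eq:limitST}) is $1-5\rho^2/(1+4\rho)\approx0.40$.

Like the original theorem, our result is pointwise in $\mathbf B^0$ and assumes fixed dimensions, known $\Sigma$ and deterministic $s^2$. Priors on $\Sigma$ and $s^2$, and dimensions that grow with $n$, would require further arguments.

\begin{thebibliography}{99}
\small

\bibitem[Abramovich et~al.(1998)]{abramovich}
Abramovich, F., Sapatinas, T., and Silverman, B.~W. (1998).
Wavelet thresholding via a Bayesian approach.
{\em Journal of the Royal Statistical Society: Series B}, 60(4):725--749.

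\bibitem[Canida et~al.(2022)]{canida}
Canida, T., Ke, H., Chen, S., Ye, Z., and Ma, T. (2022).
Multivariate Bayesian variable selection with application to multi-trait genetic fine mapping.
arXiv:2212.13294.

\bibitem[Castillo et~al.(2015)]{castillo}
Castillo, I., Schmidt-Hieber, J., and van~der Vaart, A. (2015).
Bayesian linear regression with sparse priors.
{\em The Annals of Statistics}, 43(5):1986--2018.

\bibitem[Fan and Li(2001)]{fan}
Fan, J. and Li, R. (2001).
Variable selection via nonconcave penalized likelihood and its oracle properties.
{\em Journal of the American Statistical Association}, 96(456):1348--1360.

\bibitem[Jiang and Li(2019)]{jiangli}
Jiang, W. and Li, C. (2019).
On Bayesian oracle properties.
{\em Bayesian Analysis}, 14(1):235--260.

\bibitem[Johnstone and Silverman(2004)]{johnstone}
Johnstone, I.~M. and Silverman, B.~W. (2004).
Needles and straw in haystacks: Empirical Bayes estimates of possibly sparse sequences.
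{\em The Annals of Statistics}, 32(4):1594--1649.

\bibitem[Kuo and Mallick(1998)]{kuo}
Kuo, L. and Mallick, B. (1998).
Variable selection for regression models.
{\em Sankhy\=a, Series B}, 60(1):65--81.

\bibitem[Li and Jiang(2016)]{lijiang}
Li, C. and Jiang, W. (2016).
On oracle property and asymptotic validity of Bayesian generalized method of moments.
{\em Journal of Multivariate Analysis}, 145:132--147.

\bibitem[Li and Lu(2026)]{lilu}
Li, H. and Lu, X. (2026).
Bernstein--von Mises theorem for sparse generalized linear models.
arXiv:2605.27137.

\bibitem[Liquet et~al.(2017)]{liquet}
Liquet, B., Mengersen, K., Pettitt, A., and Sutton, M. (2017).
Bayesian variable selection regression of multivariate responses for group data.
{\em Bayesian Analysis}, 12(4):1039--1067.

\bibitem[Mitchell and Beauchamp(1988)]{mitchell}
Mitchell, T.~J. and Beauchamp, J.~J. (1988).
Bayesian variable selection in linear regression.
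{\em Journal of the American Statistical Association}, 83(404):1023--1032.

\bibitem[Ning et~al.(2020)]{ning}
Ning, B., Jeong, S., and Ghosal, S. (2020).
Bayesian linear regression for multivariate responses under group sparsity.
{\em Bernoulli}, 26(3):2353--2382.

\bibitem[Schwarz(1978)]{schwarz}
Schwarz, G. (1978).
Estimating the dimension of a model.
{\em The Annals of Statistics}, 6(2):461--464.

\bibitem[van~der Vaart(1998)]{vaart}
van~der Vaart, A.~W. (1998).
{\em Asymptotic Statistics}. Cambridge University Press.

\bibitem[Xu and Ghosh(2015)]{xu}
Xu, X. and Ghosh, M. (2015).
Bayesian variable selection and estimation for group lasso.
{\em Bayesian Analysis}, 10(4):909--936.

\bibitem[Yang et~al.(2026)]{yang}
Yang, Y., Chen, P., Yang, F., and You, C. (2026).
Variational Bayes for variable selection with adaptive sharing across populations and responses.
arXiv:2610.39677.

\bibitem[Zellner(1962)]{zellner}
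Zellner, A. (1962).
An efficient method of estimating seemingly unrelated regressions and tests for aggregation bias.
{\em Journal of the American Statistical Association}, 57(298):348--368.

\bibitem[Zhu et~al.(2019)]{zhu}
Zhu, L., Huo, Z., Ma, T., Oesterreich, S., and Tseng, G.~C. (2019).
Bayesian indicator variable selection to incorporate hierarchical overlapping group structure in multi-omics applications.
{\em The Annals of Applied Statistics}, 13(4):2611--2636.

\end{thebibliography}

\newpage
\begin{center}
\textbf{\large Supplementary Material}
\end{center}
\setcounter{section}{0}
\renewcommand{\theequation}{S\thesection.\arabic{equation}}

\section{Identification of $\hat\beta^{ST}$ with the soft thresholding rule}
\label{sup:formula}

This standard calculation only matches $\hat\beta^{ST}$ with the formula in the literature. The proof of Theorem \ref{thm:main} does not use it.

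\begin{proof}
By (\ref{eq:reduced}), the pair $(y,\beta)=(\hat\beta_i^{LS},\beta_i)$ follows the scalar model of Section \ref{sec:review}. The law of $y$ is $N(0,v/(nD_n))$ under the slab and $N(0,v/n)$ under the spike. The ratio of these densities, together with normal conjugacy, gives (\ref{eq:mixture}). Write $N(M,\tau^2)$ for its normal component and assume $y\ge0$ by symmetry. The negative half-line has mass less than $1/2$, so the median is the least $t\ge0$ with $l\,\Phi((M-t)/\tau)\le1/2$. This is $0$ if $l\le1/2$ and $(M-\tau\Phi^{-1}(1/(2l)))_+$ otherwise, which is (\ref{eq:soft}).
\end{proof}

\section{Proof of Theorem \ref{thm:main}}
\label{sup:proof}

\begin{proof}
Put $h=\sqrt n(\beta-\beta^0)$ and $\xi=\sqrt n(\hat\beta^{LS}-\beta^0)$. Both estimators depend on the data only through $\xi$, whose sampling law is $N_d(0,V)$ for every $n$. Without changing their laws, we may therefore evaluate them for all $n$ at a single draw of $\xi$. Fix its value. The likelihood is then proportional to
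\[
L(h)=\exp\{-\tfrac12(h-\xi)^TV^{-1}(h-\xi)\},
\]
which does not depend on $n$. Let $\R^S$ be the subspace of vectors that vanish outside $S$. An integral over $\R^\emptyset$ means evaluation at $0$, and the density of an empty vector is $1$.

\medskip
\noindent\textbf{The limit of the posterior.}
Let $f_n$ be the prior density of $\sqrt n(b_{\cA}-\beta_{\cA}^0)\sim N(-\sqrt n\beta_{\cA}^0,\,ns^2V_{\cA\cA})$. The two rate conditions give
\begin{gather}
\log f_n(0)=-\tfrac12|\cA|\log(ns^2)+O(1+s^{-2})=o(n),\label{eq:height}\\
\frac{f_n(u)}{f_n(0)}=\exp\Big\{-\frac{u^TV_{\cA\cA}^{-1}\beta_{\cA}^0}{\sqrt n\,s^2}-\frac{u^TV_{\cA\cA}^{-1}u}{2ns^2}\Big\}\longrightarrow1.\label{eq:flat}
\end{gather}
For large $n$, the ratio in (\ref{eq:flat}) is at most $e^{\|u\|}$ for all $u$. By Bayes' formula, for a Borel set $F\subset\R^d$,
\[
P(h\in F\mid\xi)=\frac{\sum_Sw_SJ_S(F)}{\sum_Sw_SJ_S(\R^d)},\qquad
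J_S(F)=\frac{E[L(h)1_F(h)\mid S]}{f_n(0)},
\]
where $E$ integrates $h$ under the prior and the sums are finite. There are two kinds of terms.

\begin{itemize}
\item If $S$ omits some $i\in\cA$, then $h_i=-\sqrt n\beta_i^0$. Hence $L(h)\le e^{-cn}$ for some $c>0$ and all large $n$, whatever the other coordinates. By (\ref{eq:height}), $J_S(F)\to0$.

\item If $S\supseteq\cA$, then $h\in\R^S$ and
\[
J_S(F)=\int_{F\cap\R^S}L(h)\,\frac{f_n(h_{\cA})}{f_n(0)}\,g_n(h_{S\setminus\cA}\mid h_{\cA})\,dh_S,
\]
where $g_n$ is the conditional prior density of the extra coordinates. For $S=\cA$ we have $g_n=1$. Otherwise $g_n$ is a normal density whose covariance is $ns^2$ times a fixed positive definite matrix, so $\sup g_n\to0$. In both cases the integrand is eventually bounded by the integrable function $L(h)e^{\|h\|}$. By (\ref{eq:flat}) and dominated convergence, $J_{\cA}(F)\to\int_{F\cap\R^{\cA}}L\,dh_{\cA}$, while $J_S(F)\to0$ for $S\ne\cA$.
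\end{itemize}
Since $w_{\cA}>0$, it follows that for every Borel set $F$,
\begin{equation}
\label{eq:limit}
P(h\in F\mid\xi)\longrightarrow\frac{\int_{F\cap\R^{\cA}}L\,dh_{\cA}}{\int_{\R^{\cA}}L\,dh_{\cA}}.
\end{equation}
The limit is the law $N_d(\xi,V)$ conditioned on $h_{\cC}=0$. Under it, $h_{\cA}$ is a nondegenerate normal vector with mean
\[
\mu=\xi_{\cA}-V_{\cA\cC}V_{\cC\cC}^{-1}\xi_{\cC}.
\]

\medskip
\noindent\textbf{The limit of the medians.}
The posterior median of $h_i$ is $\sqrt n(\hat\beta_i^{Med}-\beta_i^0)$.

\begin{itemize}
\item For $i\in\cC$, (\ref{eq:limit}) gives $P(h_i=0\mid\xi)\to1$. Hence $\hat\beta_i^{Med}=0$ for all large $n$.

\item For $i\in\cA$ and $\epsilon>0$, each of the events $\{h_i\le\mu_i-\epsilon\}$ and $\{h_i\ge\mu_i+\epsilon\}$ has limiting probability less than $1/2$. Hence $\sqrt n(\hat\beta_i^{Med}-\beta_i^0)\to\mu_i$, and in particular $\hat\beta_i^{Med}\ne0$ for all large $n$.
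\end{itemize}
A single coordinate of (\ref{eq:reduced}) is a model of the same form with $d=1$, and its posterior median is $\hat\beta_i^{ST}$. The same two conclusions therefore hold for $\hat\beta_i^{ST}$, with $\xi_i$ in place of $\mu_i$.

Thus, for every value of $\xi$, both estimators eventually have support $\cA$, and their rescaled errors on $\cA$ converge to $\xi_{\cA}$ for $\hat\beta^{ST}$ and to $\mu$ for $\hat\beta^{Med}$. Pointwise convergence implies convergence in probability. This gives selection consistency. It also gives (\ref{eq:limitST}) and (\ref{eq:limitMed}), because under $\xi\sim N_d(0,V)$ the vectors $\xi_{\cA}$ and $\mu$ are centered normal with covariances $V_{\cA\cA}$ and $V_{\cA\cA}-V_{\cA\cC}V_{\cC\cC}^{-1}V_{\cC\cA}$.
\end{proof}

\end{document}
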